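# The weakly convex set that holds a diffusing rotation longest

Claude

*Autonomous unpublished manuscript*

***Abstract*— Every weakly convex subset of SO(3) fits inside an open ball of radius π. We show that for n ≥ 6 no open weakly convex subset of SO(n) contains a copy of all the others. For every n ≥ 3, however, one of them is largest as measured by diffusion. The rotations whose two largest angles sum to less than π form the open weakly convex set that retains Brownian motion longest and has the least Dirichlet eigenvalue, uniquely up to translation. The theorem extends to all symmetric spaces of compact type. On a compact semisimple group with a biinvariant metric, the least eigenvalue is exactly half the scalar curvature.**

## I. INTRODUCTION

A set of rotations is weakly convex if any two of its points are joined inside it by exactly one geodesic segment, which need not be the shortest one. Hartley, Trumpf and Dai [8] introduced these sets as domains for the convex analysis of rotation averaging. They showed that each such set in $\mathrm{SO}(3)$ lies in an open ball of radius $\pi$, which is itself weakly convex. The projective form of this fact appears in de Groot and de Vries [7].

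We ask whether there is still a largest weakly convex set in higher dimensions. Our candidate is

$$\Omega=\{R\in \mathrm{SO}(n)\mid \theta_1(R)+\theta_2(R)<\pi\},$$

where $\theta_1\ge\theta_2\ge\dots\ge0$ are the rotation angles, and $\theta_2=0$ if $n=3$.

In the sense of inclusion, the answer for open sets is negative when $n\ge6$ (Theorem 1). Our main result is that it is positive in the sense of diffusion (Theorem 2). For every $t>0$, Brownian motion is at least as likely to remain until time $t$ in $\Omega$, starting from the identity, as in any other open weakly convex set, starting anywhere. Only translates of $\Omega$ give equality. For the angular metric, the first Dirichlet eigenvalue of every open weakly convex $K\subset\mathrm{SO}(n)$ therefore satisfies the sharp bound

$$\lambda_1(K)\ge \frac{n(n-1)(n-2)}{8}.$$

The closest earlier bound known to us is that of Reilly [15]. In dimension $N$, a smooth mean convex domain with $\mathrm{Ric}\ge(N-1)k>0$ has $\lambda_1\ge Nk$, with equality only for a hemisphere. On $\mathrm{SO}(n)$ this is about $n/2$. For weakly convex sets our bound is larger by the factor $(N-1)/2$, where $N=n(n-1)/2$.

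Convexity of distances defined by matrix norms has been studied by Larotonda and Miglioli [14], among others, and our preparatory Lemma 1 is of that kind. The main proof uses a two-point maximum principle in the tradition of Korevaar [13]. Its Euclidean model is the fact, which follows from Brascamp and Lieb [3], that central symmetrization does not raise $\lambda_1$. The preprint [1] also moves the ends of a geodesic by opposite parallel vectors, in order to prove isodiametric inequalities. We use geodesic symmetries to carry out the comparison without loss all the way to the first conjugate point, which is the range that weak convexity allows.

We close with an application to the regions on which rotation averaging is a convex problem.

## II. DISTANCE MEASURES ON SYMMETRIC SPACES

Throughout, $M$ is a connected symmetric space of compact type. This includes spheres, Grassmannians and compact semisimple groups with biinvariant metrics. On $\mathrm{SO}(n)$, $n\ge3$, we use the angular metric $|X|^2=\frac12\operatorname{tr}X^\top X$. The standard facts below can be found in [9].

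Fix $o\in M$, write $\exp=\exp_o$, and let $s$ be the geodesic symmetry at $o$. Each $Y\in\mathfrak p=T_oM$ extends to a Killing field $Y^*$ whose covariant derivative vanishes at $o$. Its flow satisfies $s\circ\mathrm{Exp}(tY)=\mathrm{Exp}(-tY)\circ s$. Let $J_V=R(\cdot,V)V$ be the Jacobi operator, which is positive semidefinite. In a parallel frame along $\exp(tX)$,

$$Y^*(\exp tX)=\cos\big(t\sqrt{J_X}\big)\,Y. \tag{1}$$

We measure tangent vectors by

$$\kappa(V)=2\sqrt{\lambda_{\max}(J_V)}.$$

On $\mathfrak p$ this is the operator norm of $2\operatorname{ad}V$ on the semisimple algebra of Killing fields. Hence $\kappa$ is a norm, invariant under isometries and parallel transport. The first conjugate point along $\exp(tV)$ occurs at $t\kappa(V)=2\pi$. On $\mathrm{SO}(n)$ we have $\kappa=\theta_1+\theta_2$.

Every $X\in\mathfrak p$ lies in a maximal abelian subspace $\mathfrak a$, and $\mathfrak p=\mathfrak a\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha$. We scale the roots so that $J_X=(\alpha(X)/2)^2$ on $\mathfrak p_\alpha$. Thus $\kappa(X)=\max|\alpha(X)|$. For each $E\in\mathfrak p_\alpha$, some Killing field vanishing at $o$ restricts to $\sin(\alpha(X)/2)E$ in a parallel frame along the flat $\exp\mathfrak a$.

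For $0<r\le\pi$ put

$$\Omega(x,r)=\{\exp_xV\mid\kappa(V)<r\},\qquad \Omega=\Omega(o,\pi).$$

The exponential map is a diffeomorphism onto $\Omega$. Indeed, if $\exp X=\exp Y$, composing the symmetry at this point with $s$ gives $\mathrm{Exp}(2X)=\mathrm{Exp}(2Y)$. Then $e^{2\operatorname{ad}X}=e^{2\operatorname{ad}Y}$, and if both exponents have norm less than $\pi$, then $X=Y$. In particular, $\Omega$ is isometric to the corresponding set in the universal cover.

Suppose now that $M$ is simply connected. By Crittenden's theorem [4], the cut point along each geodesic is its first conjugate point. Define $\kappa(x,y)=\kappa(V)$, where $t\mapsto\exp_x tV$, $t\in[0,1]$, is any shortest geodesic to $y$. This function is continuous and symmetric, and equals $2\pi$ exactly when $y$ is a cut point of $x$. We then call $x,y$ a *cut pair*.

*Lemma 1:* Let $M$ be simply connected. If $F$ is a convex function on $\mathfrak p$, invariant under the stabiliser of $o$, then $F\circ\log$ is convex along geodesics in $\Omega$. Moreover, $\kappa(x,y)$ satisfies the triangle inequality.

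*Proof:* Suppose first that $F$ is smooth, and take $X\in\mathfrak a$ with $0<|\alpha(X)|<2\pi$ for all roots. The gradient of $F\circ\log$ at $\exp X$ is orthogonal to the orbit of the stabiliser, and so is tangent to the flat. It is therefore the parallel translate of $\nabla F(X)$.

On $\mathfrak a$ the Hessian is that of $F$. The gradient commutes with the Killing fields that vanish at $o$. Differentiating $\sin(\alpha(X)/2)E$ along the gradient shows that the Hessian acts on $\mathfrak p_\alpha$ as

$$\frac{\alpha(\nabla F(X))}{\alpha(X)}\cdot\frac{\alpha(X)}2\cot\frac{\alpha(X)}2. \tag{2}$$

By the same computation in $\mathfrak p$, the first factor is an eigenvalue of the Euclidean Hessian of $F$. So (2) is non-negative when $\kappa(X)<\pi$. Continuity covers the remaining $X$, and convolution with radial kernels covers non-smooth $F$.

The mollifications $F$ of $\kappa$ satisfy $|\langle\nabla F,V\rangle|\le\kappa(V)$. By the gradient formula, $\kappa(x,\cdot)$ grows along a curve $c$ at rate at most $\kappa(c')$ for as long as it is below $2\pi$. Applying this to a broken geodesic gives the triangle inequality. ∎

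## III. WEAK CONVEXITY

*Definition 1:* A non-empty set $K\subset M$ is *weakly convex* if each pair of its points is joined by exactly one geodesic $\gamma:[0,1]\to K$. It has *width at most $2r$* if all these geodesics satisfy $\kappa(\gamma')<2r$.

*Lemma 2:* An open weakly convex set has width at most $2\pi$, and lifts isometrically to the universal cover of $M$.

*Proof:* If the first claim fails, $K$ contains a geodesic $\gamma$ with $\kappa(\gamma')=2\pi$. Take $o=\gamma(1/2)$, and let $Y$ be an eigenvector of $J_{\gamma'}$ with eigenvalue $\pi^2$. By (1), $Y^*$ is normal to $\gamma$ and vanishes at both ends. Its flow produces other geodesics in $K$ with the same endpoints, a contradiction.

For $x\in K$, it follows that $\exp_x$ is a bijective local diffeomorphism from an open star-shaped set onto $K$. So $K$ is simply connected and lifts. ∎

When $M$ is simply connected, an open weakly convex set of width at most $2r\le2\pi$ thus satisfies $\kappa(x,y)<2r$ for all its pairs of points.

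*Lemma 3:* Let $M$ be simply connected, and let $K$ be open, connected and free of cut pairs. Suppose that a continuous $f:K\to\mathbb R$ is convex along geodesics in $K$, and that $\{f\le f(x)\}$ is compact for each $x\in K$. Then $K$ is weakly convex.

*Proof:* A geodesic in $K$ never reaches a cut point of its initial point, so it is the unique shortest one. This gives uniqueness.

The shortest segment depends continuously on its endpoints in $K\times K$. The pairs whose segment lies in $K$ form a non-empty open set. This set is also closed, because the segments of a convergent sequence of such pairs lie in one compact sublevel set of $f$. Hence it is all of $K\times K$. ∎

*Proposition 1:* For $0<r\le\pi$, the set $\Omega(o,r)$ is weakly convex and has width at most $2r$. No other open set with these two properties contains it.

*Proof:* We may assume that $M$ is simply connected. The triangle inequality gives $\kappa(x,y)<2r$ on $\Omega(o,r)$, and Lemma 3 applies with $f=\kappa\circ\log$.

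A strictly larger connected open set contains a point $\exp X$ with $\kappa(X)=r$. For small $\varepsilon>0$ it then contains both $\exp((1+\varepsilon)X)$ and $\exp(-(1-\varepsilon)X)$. These points have $\kappa$-distance $2r$. ∎

*Theorem 1 (No largest set under inclusion):* For $n\ge6$, some open weakly convex subset of $\mathrm{SO}(n)$ lies in no set $\Omega(x,\pi)$. Consequently, no open weakly convex set contains a congruent copy of every other.

*Proof:* The second claim follows from the first, Lemma 2 and Proposition 1. For the first, we work in $\mathrm{Spin}(n)$ with $o$ the identity. Take $\mathfrak a$ to be the algebra of the standard maximal torus, with signed angle coordinates $x_1,x_2,\dots$ The roots are $\pm x_i\pm x_j$, together with $\pm x_i$ for odd $n$. Let $\Sigma\subset\mathfrak a$ be the triangle with vertices

$$0,\qquad \tfrac{3\pi}2e_1,\qquad \tfrac{3\pi}4(e_1+e_2-e_3).$$

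Each root varies by at most $3\pi/2$ on $\Sigma$. So $\exp\Sigma$ is embedded and has no cut pairs.

*The triangle does not fit.* Suppose that the set of admissible centres

$$Z=\bigcap_{x\in\exp\Sigma}\Omega(x,\pi)\subset\Omega$$

is non-empty. By Proposition 1 it is closed under taking midpoints. The conjugations by half-turns in the coordinate planes of the torus are commuting involutions that preserve $Z$. For each involution in turn, replace a point of $Z$ by the midpoint between it and its image. The result $\exp Y\in Z$, with $\kappa(Y)<\pi$, is fixed by all of them. Hence $Y\in\mathfrak a$.

For $X\in\Sigma$ we have $\exp(X-Y)\in\Omega$, so $\kappa(X-Y)\ne\pi$. By continuity from $X=0$, we get $\kappa(X-Y)<\pi$ throughout $\Sigma$. The three vertices give

$$y_1-y_3<\pi,\qquad y_1-y_2>\pi/2,\qquad y_2-y_3>\pi/2,$$

which is impossible.

*The triangle can be thickened.* We build a convex function from high powers, a device used by Kendall [12]. Near $\exp\Sigma$, take Fermi coordinates $(X,\xi)$ about the torus, with $\xi=(\xi_\alpha)$ written in a parallel normal frame. The Christoffel symbols vanish at $\xi=0$, and the linearized geodesic equation is the Jacobi equation. With $\sigma=|\xi|+|\xi'|$, unit speed geodesics therefore satisfy

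$$X''=O(|\xi|\sigma),\qquad \xi_\alpha''=-\tfrac14\alpha(X')^2\xi_\alpha+O(|\xi|\sigma). \tag{3}$$

Let $c_\alpha$ be the midpoint of $\alpha(\Sigma)$, and put

$$v_\alpha=\cos\frac{\alpha(X)-c_\alpha}2-\beta|X|^2,\qquad \eta_\alpha=\xi_\alpha/v_\alpha,$$

where $\beta>0$ is so small that $0<v_\alpha\le1$ near $\Sigma$.

First omit the error terms in (3), and drop the index $\alpha$. Then $v''+\frac14\alpha(X')^2v\le-2\beta|X'|^2$. So $\eta''=-2(v'/v)\eta'+b\eta$ with $b\ge2\beta|X'|^2$, and

$$(|\eta|^p)''=p|\eta|^{p-2}\Big(|\eta'|^2+(p-2)\frac{\langle\eta,\eta'\rangle^2}{|\eta|^2}-2\frac{v'}v\langle\eta,\eta'\rangle+b|\eta|^2\Big).$$

Since $v'/v=O(|X'|)$, completing the square bounds this below by $p\beta|X'|^2|\eta|^p$ for a large even $p$. Also

$$(|\xi|^p)''\ge p|\xi|^{p-2}|\xi'|^2-C|X'|^2|\xi|^p.$$

For a small $\nu>0$, the function $F=\sum_\alpha|\eta_\alpha|^p+\nu|\xi|^p$ thus satisfies

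$$F''\ge c\,|\xi|^{p-2}\big(|\xi'|^2+|\xi|^2|X'|^2\big)\ge c'|\xi|^{p-2}\sigma^2$$

with $c,c'>0$. The omitted terms contribute $O(|\xi|^p\sigma)=O(|\xi|^{p-1}\sigma^2)$. So $F$ is convex along true geodesics near $\exp\Sigma$.

Choose a smooth $q$ on $\mathfrak a$ with positive definite Hessian, negative on $\Sigma$, and with $\{q\le0\}$ close to $\Sigma$. By (3), $q(X)+|\xi|^2$ is also convex for small $\xi$. Put

$$f=\max\{F-\varepsilon,\ q+|\xi|^2\},\qquad K=\{f<0\}.$$

For small $\varepsilon>0$, the set $K$ is a relatively compact neighbourhood of $\exp\Sigma$ in the chart, with no cut pairs. It is connected, being star-shaped in $\xi$ over a convex base. By Lemma 3 it is weakly convex.

Finally, $x$ and $-x$ form a cut pair in $\mathrm{Spin}(n)$, so $K$ projects injectively to $\mathrm{SO}(n)$. If its image lay in a copy of $\Omega$, then $K$ would lie in a lift of that copy, and $Z$ would be non-empty. ∎

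## IV. THE MAIN RESULTS

For an open set $K$, let $u_K(t,x)$ be the probability that Brownian motion with generator $\Delta$, started at $x$, stays in $K$ up to time $t$. On $K$ this is a positive solution of $\partial_tu=\Delta u$ with initial value 1. For connected $K$, the first Dirichlet eigenvalue is

$$\lambda_1(K)=-\lim_{t\to\infty}t^{-1}\log u_K(t,x). \tag{4}$$

*Theorem 2 (The largest set under diffusion):* Let $M$ be a symmetric space of compact type, and let $K\subset M$ be open and weakly convex. Then for all $x\in K$ and $t>0$,

$$u_K(t,x)\le u_\Omega(t,o)\qquad\text{and}\qquad\lambda_1(K)\ge\lambda_1(\Omega).$$

The first inequality is an equality at a given $(t,x)$ if and only if $K=\Omega(x,\pi)$. The second is an equality if and only if $K=\Omega(y,\pi)$ for some $y$.

If $K$ has width at most $2r$, where $0<r\le\pi$, the same statements hold with the sets $\Omega(\cdot,r)$ in place of $\Omega(\cdot,\pi)$.

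The proof compares the two ends of a segment with a single point of $\Omega$. Given positive functions $u$ and $h$, an isometry $g$ and a point $z\in\Omega$, write

$$a=\log u(gz),\quad b=\log u(gsz),\quad \ell=\log h(z),\quad f=2\ell-a-b.$$

Gradients and Laplacians refer to $z$. Since $s$ reverses the flow of $Y^*$,

$$\frac{d}{d\varepsilon}\Big|_{0}f\big(g\,\mathrm{Exp}(\varepsilon Y),z\big)=-\langle\nabla a-\nabla b,\ Y^*(z)\rangle .$$

By (1), the vectors $Y^*(z)$ span $T_zM$ for every $z\in\Omega$. This is where the radius $\pi$ enters. Locally uniformly in $\Omega$, we obtain

$$|\nabla a-\nabla b|\le C\,|\partial_gf|. \tag{5}$$

If $u$ and $h$ solve the heat equation, each of $a,b,\ell$ solves $\partial_tw=\Delta w+|\nabla w|^2$. The parallelogram law then gives

$$\partial_tf-\Delta f=\tfrac12\langle2\nabla\ell+\nabla a+\nabla b,\ \nabla f\rangle-\tfrac12|\nabla a-\nabla b|^2. \tag{6}$$

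*Proposition 2 (Comparison):* Let $K\subset M$ and $D\subset\Omega$ be open. Suppose that $K$ contains no pair $gz,gsz$ with $g$ an isometry and $z\in\partial D$. Then

$$u_K(t,gz)\,u_K(t,gsz)\le u_D(t,z)^2$$

for all $t>0$, all isometries $g$ and all $z\in D$.

*Proof:* Let $u$ solve the Dirichlet heat equation on a smooth open set $K'\Subset K$, with smooth compactly supported initial data between 0 and 1. Since $u_K$ is an increasing limit of such functions, it suffices to prove the bound for $u$. Put $h=u_D$.

The set

$$S=\{(g,z)\mid z\in\bar D,\ \ gz,gsz\in\overline{K'}\}$$

is compact, and by hypothesis $z\in D$ throughout $S$. For $\varepsilon>0$, the function $e^{-\varepsilon t}u(t,gz)u(t,gsz)/h(t,z)^2$ therefore attains a maximum on $[0,T]\times S$.

Suppose that this maximum exceeds 1. Then it occurs at a time $t>0$, with both points in $K'$. There we have

$$\partial_gf=0,\qquad\nabla f=0,\qquad\Delta f\ge0,\qquad\partial_tf\le-\varepsilon.$$

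But (5) and (6) give $\partial_tf=\Delta f$, a contradiction. Now let $\varepsilon\to0$. ∎

*Proposition 3 (Contact):* Let $D\subset\Omega$ be open and connected, and let $K$ be open. For $t>0$, let $h$ and $u$ be positive solutions of the heat equation on $D$ and $K$ respectively, with $u(t,\cdot)$ continuous when extended by zero. Suppose that

$$u(t,gz)\,u(t,gsz)\le h(t,z)^2$$

everywhere, with equality at some $(t_0,g_0,z_0)$. Then $g_0D\subset K$.

*Proof:* Let $E$ be the set of $z\in D$ for which equality holds at $(t_0,g_0,z)$. It is non-empty and closed in $D$.

Near a point of equality, $f$ is smooth and non-negative. Taylor's theorem gives $|\partial_gf|^2\le Cf$ on a smaller neighbourhood. By (5) and (6), the function $f(\cdot,g_0,\cdot)$ satisfies

$$\partial_tf\ge\Delta f+\langle B,\nabla f\rangle-C'f$$

there, with $B$ bounded. The strong maximum principle shows that $E$ is open. So $E=D$, and $u(t_0,g_0z)>0$ for all $z\in D$. ∎

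*Proof of Theorem 2:* By Lemma 2, it suffices to treat width at most $2r$ in a simply connected $M$. Put $D=\Omega(o,r)$. For $z\in\partial D$ we have $\kappa(gz,gsz)=2r$, so Proposition 2 applies. Taking $z=o$ and $go=x$ gives the first inequality, and (4) gives the second. The stated sets clearly attain equality.

For the converse, we first check that every $p\in\partial K$ is regular for Brownian motion. For small $V$, the points $\exp_p(\pm V)$ cannot both lie in $K$, because their shortest segment passes through $p$. By symmetry, Brownian motion from $p$ lies in $K$ at time $t$ with probability at most $\frac12+o(1)$ as $t\to0$. Blumenthal's zero-one law shows that $p$ is regular. Hence $u_K(t,\cdot)$ tends to zero at $\partial K$.

If $u_K(t,x)=u_D(t,o)$, Proposition 3 now gives $\Omega(x,r)\subset K$. By Proposition 1 the two sets coincide.

Suppose finally that $\lambda_1(K)=\lambda_1(D)=\lambda$, and let $\varphi$ and $\psi$ be positive first eigenfunctions of $K$ and $D$. Since $\varphi\le e^{\lambda t}\|\varphi\|_\infty u_K(t,\cdot)$, the extension of $\varphi$ by zero is continuous. The function

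$$U(z)=\max_g\sqrt{\varphi(gz)\varphi(gsz)}$$

is then continuous on $\bar D$, zero on $\partial D$, and positive at $o$. Take a small closed ball $A$ about $o$, and put $c=\max_AU/\psi$. We claim that $U\le c\psi$ on $D$.

By strict domain monotonicity, we can choose $\lambda<\lambda'<\lambda_1(D\setminus A)$. Let $\tau$ be the exit time from $D\setminus A$, and put $w(z)=\mathbb E_ze^{\lambda'\tau}$. Then $1\le w<\infty$ and $\Delta w=-\lambda'w$.

If the claim fails, $(U-c\psi)/w$ attains a positive maximum $\varepsilon$ in $D\setminus A$, since its positive part tends to zero at the boundary. Thus $h=c\psi+\varepsilon w$ touches $U$ from above. The function $f$ formed from $\varphi$ and $h$ has a local minimum in $(g,z)$ at a point of contact. There $\nabla a=\nabla b=\nabla\ell$ by (5), and so

$$0\le\Delta f=\frac{2(\Delta h+\lambda h)}h=\frac{2\varepsilon(\lambda-\lambda')w}h<0.$$

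This contradiction proves the claim.

Equality $U=c\psi$ holds somewhere in $A$. Proposition 3, applied to $e^{-\lambda t}\varphi$ and $ce^{-\lambda t}\psi$, shows that $K$ contains a copy of $D$. By Proposition 1, $K$ is that copy. ∎

For groups the extremal eigenvalue can be computed.

*Corollary 1:* Let $G$ be a compact connected semisimple Lie group, with a biinvariant metric of scalar curvature $\mathrm{scal}$. Every open weakly convex $K\subset G$ satisfies

$$\lambda_1(K)\ge\tfrac12\,\mathrm{scal},$$

with equality exactly for the translates of $\Omega$. On $\mathrm{SO}(n)$ the bound is $n(n-1)(n-2)/8$.

*Proof:* Let $o$ be the identity, let $\rho$ be the half-sum of the positive roots, and put $\delta(X)=\prod_{\alpha>0}2\sin(\alpha(X)/2)$. On class functions [10, Ch. II],

$$\Delta\psi=\delta^{-1}\big(\Delta_{\mathfrak a}+|\rho|^2\big)(\delta\psi). \tag{7}$$

In particular, $\Delta_{\mathfrak a}\delta=-|\rho|^2\delta$. The formula of Freudenthal and de Vries [6], applied to each simple factor, gives $|\rho|^2=\mathrm{scal}/6$.

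For a positive integer $m$, the function $\delta(2mX)/\delta(X)$ is a character of the universal cover, and hence smooth. It is positive on $\Omega(o,\pi/m)$ and vanishes on the boundary. By (7) it is the first eigenfunction, and

$$\lambda_1(\Omega(o,\pi/m))=(4m^2-1)\,\mathrm{scal}/6. \tag{8}$$

Take $m=1$ and apply Theorem 2. On $\mathrm{SO}(n)$, the Ricci curvature is $(n-2)/2$, so $\mathrm{scal}=n(n-1)(n-2)/4$. ∎

Proposition 2 does not itself require convexity. For simply connected $G$, it shows that *every* open set with $\lambda_1<\mathrm{scal}/2$ contains a pair of conjugate points. It also gives a sharp bound in terms of diameter. On spheres, that bound already follows from the isodiametric inequality [2] and the Faber–Krahn inequality [5].

*Corollary 2:* Let $L$ be at most the injectivity radius of $M$. Among open sets in which all Riemannian distances are less than $L$, the geodesic ball of radius $L/2$ minimizes $\lambda_1$.

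*Proof:* There are no conjugate points before the injectivity radius, so this ball $D$ lies in $\Omega$. For $z\in\partial D$, the points $z$ and $sz$ are at distance $L$. Apply Proposition 2 and (4) to each component of the given set. ∎

## V. REGIONS FOR CONVEX AVERAGING

Call an open weakly convex set $K\subset\mathrm{SO}(n)$ an *averaging region* if the cost $\sum_id_\angle(\cdot,R_i)^2$ is convex on $K$ whenever all the data $R_i$ lie in $K$. The classical examples are small geodesic balls [11]. When a diffusing rotation is sampled repeatedly, one would like the averaging region that it takes longest to leave.

*Corollary 3:* For $n\ge4$, the set $D=\{R\mid\theta_1(R)+\theta_2(R)<\pi/2\}$ is an averaging region. Every averaging region $K$ satisfies, for all $R\in K$ and $t>0$,

$$u_K(t,R)\le u_D(t,I),\qquad\lambda_1(K)\ge\tfrac58\,n(n-1)(n-2).$$

Equality in either forces $K$ to be a translate of $D$.

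*Proof:* By Proposition 1, $D=\Omega(I,\pi/2)$ is weakly convex and lies in $\Omega(R,\pi)$ for each $R\in D$. On the latter set, $d_\angle(R,\cdot)^2=|\log_R|^2$ is convex by Lemma 1. So $D$ is an averaging region.

Suppose that an averaging region $K$ contains a segment $Re^{tV}$, $t\in[0,1]$, with $\kappa(V)\ge\pi$. Since $K$ is open, we may perturb and prolong the segment so that $V$ is regular, $\theta_2(V)>0$ and $\kappa(V)>\pi$. We then shorten it so that $\theta_1(V)<\pi<\kappa(V)$.

Near $Re^V$ the angular distance from $R$ is still $|\log_R|$. By (2), the Hessian of half its square has the eigenvalue $(\kappa(V)/2)\cot(\kappa(V)/2)<0$, a contradiction. So $K$ has width at most $\pi$. Theorem 2 with $r=\pi/2$, and (8) with $m=2$, complete the proof. ∎

## VI. CONCLUSIONS

In higher dimensions, the role of the ball of radius $\pi$ in $\mathrm{SO}(3)$ is taken by the set $\theta_1+\theta_2<\pi$. For $n\ge6$ it no longer contains a copy of every open weakly convex set. For all $n\ge3$ it is the unique one, up to translation, with the greatest survival probability and the least Dirichlet eigenvalue. Its analogue has the same properties in every symmetric space of compact type. We have not determined whether $\Omega$ also has the greatest Haar measure.
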